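# Generating Without a Prior: When Outcome Indistinguishability Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork et al. (ALT 2022) extended Outcome Indistinguishability (OI) from binary outcomes to general ones. Their learner pays for the size of the outcome space, or for the divergence between Nature and a known prior. It therefore gives no distribution-free guarantee when the outcome is a real number or a text of unbounded length. We determine when such a guarantee is possible. The answer depends on what the distinguishers see of the prediction.

If they see a $b$-bit statistic of it, the VC dimension $d$ governs learning. For every outcome space and every Nature, $\tilde O(d(b+1)/\varepsilon^2)$ samples suffice for a randomized model, and the square of that number suffices for a deterministic one. For distinguishers that see nothing, we determine the sample complexity of every family up to a constant factor.

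If they may draw even one sample from the predicted distribution, the Littlestone dimension governs learning, although the data are i.i.d. In particular, there is a family of VC dimension one against which any model can be audited from $O(1/\varepsilon^2)$ samples, but no amount of data suffices to learn an OI model.

**Keywords:** Indistinguishability, Generative Models, VC Dimension, Littlestone Dimension

## 1. Introduction

Much of the appeal of Outcome Indistinguishability (Dwork et al., 2021) is that it assumes nothing about the world. A model is OI if no distinguisher in a family $\mathcal A$ can tell Nature's outcome for a random individual from an outcome drawn from the model's prediction. For binary outcomes, a bound on the complexity of $\mathcal A$ is enough to learn such a model, however complicated Nature may be.

Dwork et al. (2022) carried the definition to general outcome spaces $\mathcal Y$. In their *Generative OI*, the distinguisher sees the predicted distribution. In their *Existential OI*, it sees predicted statistics, which must be consistent with some indistinguishable generative model. They learn both by reweighting a prior, using $\tilde O(\phi_{\rm KL}\log|\mathcal A|/\varepsilon^4)$ samples. Here $\phi_{\rm KL}$ is the average divergence of an individual's true outcome distribution from the prior.

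For finite $\mathcal Y$, the uniform prior gives $\phi_{\rm KL}\le\log|\mathcal Y|$. For infinite $\mathcal Y$, every prior is arbitrarily far from some Nature, so the guarantee rests on an assumption about the world. We ask whether that assumption belongs to the algorithm or to the problem: *if a small sample suffices to run the distinguishers, does a small sample suffice to fool them?*

### 1.1. Our Contributions

Say that a family of distinguishers is *built from* a concept class $\mathcal H$ if its members apply a common preprocessing step and then consult a concept in $\mathcal H$.

**Theorem 1 (Informal)** *Let $\mathcal H$ be a concept class, and make no assumption about Nature.*

- *Existential OI for finite-precision statistics is learnable, over all outcome spaces and for all families built from $\mathcal H$, if and only if $\mathcal H$ has finite VC dimension.*
- *Generative OI is learnable by randomized models, over all countable outcome spaces and for all families built from $\mathcal H$, if and only if $\mathcal H$ has finite Littlestone dimension.*

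So the first notion corresponds to PAC learning and the second to online learning. This split cannot be seen over a fixed finite $\mathcal Y$, where the reweighting algorithm handles every VC class.

### 1.2. Distinguishers that See Statistics

Our main positive result is Theorem 13. Let $\mathcal A$ have VC dimension $d$, and let it see the prediction through an arbitrary $b$-bit statistic. Then
$$n=O\!\left(\frac{d\,(b+\log(1/\varepsilon))}{\varepsilon^2}\right)$$
samples suffice to learn a randomized OI model. A deterministic model costs no more if no individual has probability above $1/n$, and costs $O(n^2)$ samples in general. The statistic need not linearize or be continuous. It could consist of rounded moments, quantiles or entropies.

The same model is smoothly calibrated on every event in $\mathcal A$. For example, take $\mathcal Y=\mathbb R^k$ and a class of subpopulations of VC dimension $d_0$. From $\tilde O((d_0+k)/\varepsilon^2)$ samples we obtain a randomized model whose probabilities for *all halfspaces* are smoothly multicalibrated. Nature need not have a density, bounded support or finite moments.

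For No-Access distinguishers, which see nothing of the prediction, Theorem 12 is tight for each family. The sample complexity is $\Theta(\bar d/\varepsilon^2)$, where $\bar d$ measures how the family separates different outcomes of the same individual.

### 1.3. Distinguishers that See the Model

The most basic use of a generative model is to draw from it. Theorem 16 shows that a single draw breaks the connection with VC dimension. From any class of Littlestone dimension $\ell$, we build one-draw distinguishers that keep advantage $1/4$ unless the learner has $\Omega(\log\ell)$ samples.

Thresholds on the line have VC dimension one and infinite Littlestone dimension. They therefore give a family that is easy to audit and impossible to learn. For the full definition of Generative OI, the assumption about Nature cannot simply be dropped.

## 2. Technical Overview

### 2.1. Learning OI Models

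Finite families with a finite view can be fooled using online learning and the minimax theorem. It is tempting to replace $\mathcal A$ by a finite cover, with one representative for each behavior on a sample. But that cover is accurate on Nature's outcomes, and the model generates its own. Consider the tests $\mathbf 1[y=a]$ and a continuous Nature. Almost all of them look like the zero test. A model that always outputs one unseen value fools the cover and fails against the family.

We must therefore keep the model out of the regions where a test disagrees with its representative. This is a requirement on the whole population, which the learner does not know. On a *known list* of $n$ individuals, however, it is a convex constraint, and Nature's labels satisfy it. Convexity lets the minimax argument run inside the constraint. We obtain predictions for the list, each made without its own outcome, that pass all the tests.

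It remains to move from the list to the population. The usual leave-one-out argument controls each fixed test on average over the training set. That is too weak, because the worst test depends on the training set. Lemma 9 shows that averaging the rule over all half-samples controls the worst test too.

### 2.2. Why One Draw Is Too Much

Nature holds a long secret string, and each outcome shows the string with about a tenth of its positions erased. Erasures for different individuals are independent, so $m$ examples leave a $10^{-m}$ fraction of the string unknown. Two outcomes for the *same* individual usually have disjoint erasures.

A distinguisher that holds Nature's outcome and a draw from the model can therefore locate the draw's first error and recover the entire prefix before it. That prefix names a node of a Littlestone tree. The concept at the secret's leaf then says which of the two outcomes is right.

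### 2.3. Related Works and Discussion

For binary outcomes, Hu et al. (2022) characterize distribution-free No-Access OI by fat-shattering dimension. Noarov and Roth (2026) give sample-optimal deterministic predictors of a scalar mean against finite or finitely covered families. Hu and Vadhan (2025) bound the circuit size of OI models over finite alphabets.

For vector outcomes, game-theoretic methods handle finite families (Haghtalab et al., 2023; Noarov et al., 2025). Farina and Perdomo (2026) give efficient online generators for tests that are linear in a finite-dimensional statistic, with coefficients in a kernel space. None of these results covers general VC classes over an infinite outcome space.

With a single individual, the empirical distribution fools a No-Access VC class, as in the GAN generalization bounds of Arora et al. (2017). Our difficulty comes from individuals who have never been observed. The closest precedent for our second equivalence is Bousquet et al. (2020), where Littlestone dimension characterizes generators that are private or that learn only from a discriminator's feedback; see also Alon et al. (2022). Our learner has neither restriction.

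We use several known ideas:

- Passing tests by minimax goes back at least to Sandroni (2003).
- Online learning over a sample-based cover appears in Lazaric and Munos (2009).
- Proposition 15 uses the experts of Ben-David et al. (2009).
- Treating frequent and rare individuals separately is discussed by Noarov and Roth (2026).
- Lemma 9 is related to leave-one-out and subsampling arguments for a single loss (Haussler et al., 1994; Aden-Ali et al., 2023; Larsen, 2023).

To our knowledge, the simultaneous guarantee in Lemma 9, the constrained game in Theorem 13, and the construction in Theorem 16 are new.

Our results concern samples, and we make no claim of computational efficiency. Two quantitative questions remain open. The right dependence on $b$ lies between $\log b$ and $b$, and we do not know whether frequent individuals force the quadratic cost for deterministic models.

## 3. Preliminaries

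**Individuals and outcomes.** The set $\mathcal X$ of individuals is countable, and $\mathcal Y$ is any measurable space. Nature is a distribution $\mathcal D^*$ on $\mathcal X\times\mathcal Y$, and $\mathcal D^*(x)$ is the probability of individual $x$. A *prediction* $p$ is a distribution on $\mathcal Y$. Our learners use finitely supported predictions, and our lower bounds allow arbitrary ones. As usual in VC theory, we take suprema and selections to be measurable. This is automatic for countable $\mathcal Y$.

**Dimensions.** A class of VC dimension $d\ge1$ has at most $(ek/d)^d$ behaviors on $k\ge d$ points (Sauer's lemma). A class $\mathcal H\subseteq\{0,1\}^\Omega$ has Littlestone dimension at least $\ell$ if there are points $\omega_\sigma$, indexed by binary strings of length less than $\ell$, and concepts $h_\theta$, indexed by $\theta\in\{0,1\}^\ell$, such that
$$h_\theta(\omega_{\theta_1\cdots\theta_{j-1}})=\theta_j\qquad\text{for all }j\le\ell .$$
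The VC dimension is at most the Littlestone dimension.

**Definition 2 (Concentrated Family)** *A family $\mathcal F$ of bounded functions is $D$-concentrated if, for all independent random arguments $\xi_i$ and summable weights $w_i\ge0$,*
$$\mathbf E\sup_{f\in\mathcal F}\Big|\sum_i w_i\big(f(\xi_i)-\mathbf E f(\xi_i)\big)\Big|\le\sqrt{D\textstyle\sum_i w_i^2}.$$

**Fact 3**

1. *A finite family with values in $[-1,1]$ is $O(\log(2|\mathcal F|))$-concentrated.*
2. *A Boolean class of VC dimension at most $d$, with $d\ge1$, is $O(d)$-concentrated.*
3. *If $\mathcal F$ is $D$-concentrated and $T$ is a randomized map, then so is $\{\xi\mapsto\mathbf E f(T(\xi)):f\in\mathcal F\}$.*
4. *The union, sum and difference of two $D$-concentrated families are $4D$-concentrated.*

Item 1 is the sub-Gaussian maximal inequality. Item 2 is symmetrization followed by Dudley's entropy bound, under the measure with masses proportional to $w_i^2$ (van der Vaart and Wellner, 1996). Items 3 and 4 follow from Jensen's inequality and the triangle inequality.

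**Fact 4 (Minimax)** *Consider a bounded payoff with finitely many rows and any set of columns. Suppose every distribution on rows has a column with expected payoff at most $0$. Then for each $\gamma>0$, some finitely supported distribution on columns has expected payoff at most $\gamma$ against every row.*

**Fact 5 (Hedge; see Cesa-Bianchi and Lugosi, 2006)** *Given $K$ experts and any $n$ rounds of gains in $[-1,1]$, the mixtures chosen by Hedge have total gain at least that of the best expert minus $\sqrt{2n\ln K}$.*

## 4. Defining Learnable Outcome Indistinguishability

We describe the different kinds of access with one definition.

**Definition 6 (View)** *A view is a possibly randomized map $\rho$ from a pair $(x,p)$ to a value $\nu$. It is a $b$-bit view if $\nu\in\{0,1\}^b$, and a finite view if this holds for some $b$. A distinguisher is a function $A(x,y;\nu)\in\{0,1\}$.*

Generative OI uses the view $\nu=p$, and No-Access OI uses $b=0$. The *one-draw* view is $\nu\sim p$. Given $(x,p)$, the view is generated independently of the outcome being tested. The VC dimension of $\mathcal A$ always refers to functions of the triple $(x,y,\nu)$.

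Write $p[A]=\Pr_{z\sim p}[A(x,z;\nu)=1]$, leaving $x$ and $\nu$ implicit. The *residual* of $A$ is
$$f_A(x,y,p)=\mathop{\mathbf E}_{\nu\sim\rho(x,p)}\big[A(x,y;\nu)-p[A]\big].$$

A *deterministic model* assigns a prediction to each individual, as in Dwork et al. (2022). A *randomized model* assigns a distribution over predictions. For either kind, let
$$\mathcal M[f]=\mathbf E\,f(X,Y^*,p),\qquad (X,Y^*)\sim\mathcal D^*,\quad p\sim\mathcal M(X).$$
Then $|\mathcal M[f_A]|$ is the distinguishing advantage of $A$.

**Definition 7 (Learnability)** *A family $\mathcal A$ is learnable to error $\varepsilon$ from $m$ samples if some learner, given $m$ i.i.d. examples from any Nature, returns a deterministic model with $\mathbf E\sup_{A\in\mathcal A}|\mathcal M[f_A]|\le\varepsilon$. It is learnable if such an $m$ exists for every $\varepsilon>0$. Learnability by randomized models is defined in the same way.*

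The learner receives no additional unlabeled data. By Markov's inequality, error $\varepsilon/10$ gives an $(\mathcal A,\varepsilon)$-OI model with probability at least $9/10$.

**Definition 8 (Family Built from a Class)** *Let $\mathcal H\subseteq\{0,1\}^\Omega$, and let $R$ map each triple $(x,y,\nu)$ either to $\bot$ or to a pair $(\omega,s)\in\Omega\times\{0,1\}$. Let $A_h$ accept exactly when $R$ returns a pair with $h(\omega)=s$. The family $\{A_h:h\in\mathcal H\}$ is built from $\mathcal H$.*

Such a family has VC dimension at most that of $\mathcal H$.

## 5. Learning OI Models with a Finite View

### 5.1. From a List to the Population

A *rule* $\lambda$ takes an unordered sample $U$ of $n-1$ examples and an individual $x$, and returns a distribution over predictions. Its leave-one-out value on $W=((x_i,y_i))_{i\le n}$ is
$$\lambda_W[f]=\frac1n\sum_{i=1}^n\ \mathop{\mathbf E}_{p\sim\lambda(W\setminus i,\;x_i)}f(x_i,y_i,p).$$
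Given a sample $S$ of $2n-1$ examples, define the *bagged model* $\mathcal M_S$ as follows. On input $x$, it chooses a uniformly random subsample $U$ of size $n-1$ and draws $p\sim\lambda(U,x)$.

**Lemma 9** *For every rule $\lambda$ and every $D$-concentrated family $\mathcal F$,*
$$\mathop{\mathbf E}_S\sup_{f\in\mathcal F}|\mathcal M_S[f]|\ \le\ \mathop{\mathbf E}_{W\sim(\mathcal D^*)^n}\sup_{f\in\mathcal F}|\lambda_W[f]|+\sqrt{D/n}.$$

**Proof** For a subsample $U$, let $\mathcal M_U=\lambda(U,\cdot)$ and
$$\widehat{\mathcal M}_U[f]=\frac1n\sum_{i\in S\setminus U}\ \mathop{\mathbf E}_{p\sim\lambda(U,x_i)}f(x_i,y_i,p).$$
The $n$ examples outside $U$ are independent of $\mathcal M_U$. By Fact 3(3),
$$\mathbf E\sup_f\big|\mathcal M_U[f]-\widehat{\mathcal M}_U[f]\big|\le\sqrt{D/n}.$$

Choosing $U$ uniformly and then $i\notin U$ uniformly is the same as choosing a uniform subsample $W$ of size $n$, then a uniform $i\in W$, and setting $U=W\setminus i$. Hence, for every $S$ and every $f$,
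$$\operatorname{avg}_U\widehat{\mathcal M}_U[f]=\operatorname{avg}_W\lambda_W[f].$$
Since $\mathcal M_S[f]=\operatorname{avg}_U\mathcal M_U[f]$, we get
$$\sup_f|\mathcal M_S[f]|\le\operatorname{avg}_W\sup_f|\lambda_W[f]|+\operatorname{avg}_U\sup_f\big|\mathcal M_U[f]-\widehat{\mathcal M}_U[f]\big|.$$
Each $W$ is an i.i.d. sample, so taking expectations proves the lemma. ■

**Rules from sequential procedures.** Suppose a procedure receives $n$ individuals in uniformly random order, and issues each example's prediction before reading that example's outcome. It defines a rule: run it on $U$ together with $x$, and stop when it issues the prediction for $x$. Then $\lambda_W[f]$ is the expected average of $f$ over one complete run on $W$.

**Remark 10** *A VC family is learnable by randomized models exactly when rules can make $\sup_{W,A}|\lambda_W[f_A]|$ arbitrarily small for all large $n$. One direction is Lemma 9. For the other, train an $m$-sample learner with error $\varepsilon$ on examples drawn with replacement from $U$. Comparing with the Nature that is uniform on $W$ gives $|\lambda_W[f_A]|\le\varepsilon+2m/n$.*

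The next lemma removes a model's randomness on rare individuals.

**Lemma 11** *Obtain a deterministic model $\mathcal M'$ by drawing $\mathcal M'(x)\sim\mathcal M(x)$ independently for each $x$. If $\mathcal F$ is $D$-concentrated and its members vanish for $x\notin\mathcal X_0$, then*
$$\mathbf E\sup_{f\in\mathcal F}|\mathcal M'[f]-\mathcal M[f]|\le\sqrt{D\textstyle\sum_{x\in\mathcal X_0}\mathcal D^*(x)^2}.$$

**Proof** Apply Definition 2 to $\xi_x=(x,Y_x,\mathcal M'(x))$ with weights $\mathcal D^*(x)$, where the $Y_x\sim\mathcal D^*_{Y|X=x}$ are independent. Then average over the $Y_x$ using Jensen's inequality. ■

### 5.2. No-Access Distinguishers

Adding a function of $x$ to a distinguisher does not change its advantage. So fix $y_0\in\mathcal Y$ and put $\bar A(x,y)=A(x,y)-A(x,y_0)$. Let $\bar d$ be the pseudo-dimension of $\{\bar A:A\in\mathcal A\}$, that is, the VC dimension of the functions $(x,y,t)\mapsto\mathbf 1[\bar A(x,y)\ge t]$.

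**Theorem 12** *Let $\mathcal A$ be a No-Access family over any outcome space, with $\bar d\ge1$. For $\varepsilon\le1/64$, the number of samples needed to learn $\mathcal A$ to error $\varepsilon$ is $\Theta(\bar d/\varepsilon^2)$. If $\bar d=\infty$, then $\mathcal A$ is not learnable.*

**Proof** The *profile* of a distribution on $\mathcal X\times\mathcal Y$ is the vector $(\mathbf E\bar A)_{A\in\mathcal A}$, and $\|\cdot\|$ denotes the supremum norm. Since $\bar A=\mathbf 1[\bar A\ge1]+\mathbf 1[\bar A\ge0]-1$, both $\{\bar A\}$ and $\{f_A\}$ are $O(\bar d)$-concentrated.

*Upper bound.* Let $\hat\mu$ be the empirical profile of a first sample of size $n$. For each multiset $\{x_1,\dots,x_n\}$, choose finitely supported predictions $q_x$, one per distinct individual, that minimize
$$\sup_A\Big|\frac1n\sum_i\mathop{\mathbf E}_{z\sim q_{x_i}}\bar A(x_i,z)-\hat\mu_A\Big|$$
to within $1/n$. The rule $\lambda(U,x)$ forms the multiset consisting of $x$ and the individuals of $U$, and returns $q_x$.

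Let $\mu_W$ be the empirical profile of $W$. One candidate in the minimization gives each individual the empirical distribution of its outcomes in $W$. That candidate has value $\|\mu_W-\hat\mu\|$. Therefore
$$\sup_A|\lambda_W[f_A]|\le2\|\mu_W-\hat\mu\|+1/n,$$
which has expectation $O(\sqrt{\bar d/n})$. Lemma 9 gives the same bound for the bagged model on a fresh sample. No-Access residuals are affine in $p$, so averaging each individual's predictions gives a deterministic model with the same advantages.

*Lower bound.* Take $k\le\bar d$ pseudo-shattered points $(x_i,y_i)$, and let $\alpha=16\varepsilon$. For $s\in\{\pm1\}^k$, Nature $\mathcal D_s$ picks $i$ uniformly. It returns $(x_i,y_i)$ with probability $1/2+\alpha s_i$, and $(x_i,y_0)$ otherwise.

Suppose $s$ and $s'$ differ in $j$ coordinates. The functions $\bar A$ are integer-valued, so there are $A,A'$ with $s_i(\bar A-\bar A')(x_i,y_i)\ge1$ for all $i$. Hence the profiles of $\mathcal D_s$ and $\mathcal D_{s'}$ differ by at least $\alpha j/k$ at $A$ or at $A'$.

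All these Natures have the same marginal on individuals, so the profile of a learned model can be computed without knowing $s$. Decode $s$ by choosing the nearest profile. If the learner has error $\varepsilon$, the expected number of wrong coordinates is at most $2\varepsilon k/\alpha=k/8$.

On the other hand, flipping one coordinate of $s$ changes the law of $m$ examples by KL divergence $O(m\alpha^2/k)$. Suppose $m\le ck/\alpha^2$ for a small constant $c$. Pinsker's inequality then shows that, for uniform $s$, each coordinate is decoded wrongly with probability at least $1/4$. This is a contradiction. ■

### 5.3. Distinguishers with a $b$-bit View

We prove a guarantee that also includes calibration. For $A,B\in\mathcal A$ and $g:[0,1]\to[0,1]$, let
$$f_{A,B,g}(x,y,p)=\mathop{\mathbf E}_{\nu\sim\rho(x,p)}\Big[g(p[B])\,\big(A(x,y;\nu)-p[A]\big)\Big].$$
Taking $g\equiv1$ gives $f_A$. Taking $B=A$ tests whether the predicted probability of the event $A$ is calibrated.

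**Theorem 13** *Let $\mathcal Y$ be any outcome space, $\rho$ any $b$-bit view, and $\mathcal A$ a family of VC dimension at most $d$, with $d\ge1$. For $\varepsilon\in(0,1/2)$, there is an*
$$n=O\big(d(b+\log(1/\varepsilon))/\varepsilon^2\big)$$
*and a learner that uses $3n$ samples from any Nature and returns a randomized model with*
$$\mathbf E\ \sup_{A,B\in\mathcal A}\ \sup_{g\ 1\text{-Lipschitz}}\big|\mathcal M[f_{A,B,g}]\big|\le\varepsilon.$$
*The model can be made deterministic with no further samples if $\max_x\mathcal D^*(x)\le1/n$, and with $2n^2$ further samples in general.*

**Proof** For $n\ge d$, set
$$\Lambda=d\log_2(2en2^b/d),\qquad\delta=\sqrt{\Lambda/n}.$$
Note that $\Lambda\ge\max\{d(b+1),\log_2n\}$. We prove an error bound of $O(\delta)$, which is at most $\varepsilon$ for the stated $n$.

**Step 1: A cover for Nature's outcomes.** Draw a sample $S_0$ of size $n$. Call two distinguishers equivalent if they agree at $(x,y,\nu)$ for all $(x,y)\in S_0$ and all $\nu\in\{0,1\}^b$. Choose one representative from each class, and write $A^\circ$ for the representative of $A$. By Sauer's lemma there are at most $2^\Lambda$ representatives. Define
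$$E_A=\{(x,y):A(x,y;\nu)\ne A^\circ(x,y;\nu)\text{ for some }\nu\}.$$

Each $E_A$ belongs to the class $\mathcal E$ of such disagreement sets for arbitrary pairs in $\mathcal A$. The class $\mathcal E$ does not depend on $S_0$. It has at most $(ek2^b/d)^{2d}$ behaviors on $k\ge d$ points, so its VC dimension is $O(d(b+1))$. Since $E_A$ contains no example of $S_0$, Fact 3 gives
$$\mathbf E\sup_A\mathcal D^*(E_A)=O(\delta).\tag{1}$$

Define the *load* of a prediction by $L_A(x,p)=\Pr_{z\sim p}[(x,z)\in E_A]$. Given individuals $x_1,\dots,x_n$, call a tuple of finitely supported predictions *admissible* if
$$\sum_{i=1}^nL_A(x_i,p_i)\le3\Lambda\qquad\text{for every }A\in\mathcal A.$$
The admissible tuples form a convex set. A labeling $(y_1,\dots,y_n)$ is admissible if its tuple of point masses is.

A fresh sample $W$ of size $n$ has an admissible labeling with probability at least $1-1/n$ over $S_0$ and $W$. To see this, swap the $i$th examples of $S_0$ and $W$ with probability $1/2$, independently for each $i$. This preserves their joint law. For a fixed set, the chance of missing $S_0$ while containing more than $3\Lambda$ examples of $W$ is at most $2^{-3\Lambda}$. The class $\mathcal E$ has at most $2^{2\Lambda}$ behaviors on the $2n$ examples. A union bound gives failure probability at most $2^{-\Lambda}\le1/n$.

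**Step 2: A game inside the admissible set.** Let $g_j(v)=\mathbf 1[v\ge j/n]$ and
$$\mathcal F^\circ=\{\pm f_{A^\circ,B^\circ,g_j}:A,B\in\mathcal A,\ 0\le j\le n\}.$$
This family is finite, with $\log|\mathcal F^\circ|=O(\Lambda)$.

Fix individuals $x_1,\dots,x_n$ that have at least one admissible labeling. Let $I\subseteq[n]$ be nonempty, and let $f$ be a convex combination of members of $\mathcal F^\circ$. We claim that some distribution over admissible tuples satisfies
$$\mathbf E\ \frac1{|I|}\sum_{i\in I}f(x_i,y_i,p_i)\le\frac1n\qquad\text{for every admissible labeling }(y_i).\tag{2}$$

The payoff in (2) depends on the labeling only through the finitely many bits $A^\circ(x_i,y_i;\nu)$. For each bit pattern that an admissible labeling produces, keep one such labeling as a row. The columns are the admissible tuples.

Given a distribution on rows, let $p_i$ be the marginal law of $y_i$. The tuple $(p_i)$ is admissible by convexity. Its expected payoff is zero, because $\mathbf E_{y\sim p}f(x,y,p)=0$ for every $p$. Fact 4 now gives (2).

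**Step 3: Predicting on a list.** We use the following procedure. If the individuals have no admissible labeling, it issues arbitrary predictions.

> **Sequential Prediction Procedure**
>
> **Given.** Individuals $x_1,\dots,x_n$, with their outcomes hidden.
>
> **Initialization.** Set $I=[n]$. Start Hedge with experts $\mathcal F^\circ$.
>
> **Iterate.** For $t=1,\dots,n$:
>
> 1. Let $f_t$ be Hedge's current mixture.
> 2. Draw an admissible tuple $(p_1,\dots,p_n)$ as in (2), for $I$ and $f_t$.
> 3. Independently draw $i\in I$ uniformly. Issue $p_i$ for example $i$, and remove $i$ from $I$.
> 4. Read $y_i$. Give each expert $f$ the gain $f(x_i,y_i,p_i)$.

Let $\lambda$ be the rule that this procedure defines, and suppose the labeling of $W$ is admissible. By (2), Hedge's expected gain in each round, given the past, is at most $1/n$. The family $\mathcal F^\circ$ is closed under negation, so Fact 5 gives
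$$\max_{f\in\mathcal F^\circ}|\lambda_W[f]|\le\frac1n+\sqrt{\frac{2\ln|\mathcal F^\circ|}{n}}=O(\delta).$$

Now fix $A$ and consider the round in which $|I|=k$. The tuple is admissible and $i$ is uniform in $I$. So the issued prediction has expected load at most $\min\{1,3\Lambda/k\}\le\sqrt{3\Lambda/k}$. Averaging over rounds,
$$\sup_A\lambda_W[L_A]\le\frac1n\sum_{k=1}^n\sqrt{3\Lambda/k}=O(\delta).$$

**Step 4: Returning to the population.** Given $S_0$, the family $\mathcal F=\mathcal F^\circ\cup\{L_A:A\in\mathcal A\}$ is $O(\Lambda)$-concentrated by Fact 3. Let $\mathcal M$ be the bagged model of $\lambda$ on $2n-1$ fresh examples. Inadmissible labelings contribute at most $1/n$ in expectation, so Lemma 9 gives
$$\mathbf E\sup_{f\in\mathcal F}|\mathcal M[f]|=O(\delta).\tag{3}$$

Let $g$ be $1$-Lipschitz. Replacing $A$ and $B$ by their representatives changes the residual by
$$|f_{A,B,g}-f_{A^\circ,B^\circ,g}|(x,y,p)\le\mathbf 1[(x,y)\in E_A]+L_A(x,p)+L_B(x,p).$$
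Also, $g$ is within $1/n$ of
$$g(0)\,g_0+\sum_{j=1}^n\Big(g\big(\tfrac jn\big)-g\big(\tfrac{j-1}n\big)\Big)g_j,$$
whose coefficients sum to at most $2$ in absolute value. Thus every model satisfies
$$|\mathcal M[f_{A,B,g}]|\le\mathcal D^*(E_A)+4\sup_{f\in\mathcal F}|\mathcal M[f]|+\frac1n.\tag{4}$$
Together, (1), (3) and (4) prove the claim for randomized models.

**Step 5: Deterministic models.** If every individual has probability at most $1/n$, then $\sum_x\mathcal D^*(x)^2\le1/n$. Lemma 11 preserves (3), and (4) finishes the proof.

In general, first draw $2n^2$ extra examples. Let $F$ be the set of individuals that occur at least $n$ times among them. For $x\in F$, predict the empirical distribution of its first $n$ outcomes.

Given the sampled individuals, these outcomes are i.i.d. from $\mathcal D^*_{Y|X=x}$. The functions $y\mapsto A(x,y;\nu)$, indexed by the pair $(A,\nu)$, have VC dimension $O(d+b)$. So the individuals in $F$ contribute $O(\sqrt{(d+b)/n})=O(\delta)$ to the expected error.

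For the remaining individuals, run Steps 1–4 on fresh data with the family $\{A\cdot\mathbf 1[x\notin F]\}$, whose VC dimension is at most $d$. By the Chernoff bound, an individual of probability above $1/n$ lies outside $F$ with probability at most $e^{-n/4}$. Hence
$$\mathbf E\sum_{x\notin F}\mathcal D^*(x)^2\le1/n+e^{-n/4}=O(1/n).$$
Lemma 11 again preserves (3). ■

**Corollary 14 (Existential OI)** *Let $\boldsymbol\rho:\Delta(\mathcal Y)\to\mathbb R^k$ be any statistic. Suppose $\mathcal A$ has VC dimension at most $d$ and reads the predicted statistic through a fixed quantizer $Q:\mathbb R^k\to\{0,1\}^b$. Then an Existential OI predictor can be learned, together with a model that witnesses it, within the deterministic sample bounds of Theorem 13.*

**Proof** Apply Theorem 13 with the view $Q(\boldsymbol\rho\{p\})$, and return $\tilde\rho(x)=\boldsymbol\rho\{\mathcal M(x)\}$. The model $\mathcal M$ has exactly the predicted statistic for every individual, and it fools $\mathcal A$. ■

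Distinguishers with real-valued acceptance probabilities of pseudo-dimension $d$ are also covered. Append $O(\log(1/\varepsilon))$ random bits to the view and use them as an acceptance threshold.

## 6. Generative OI and Online Learnability

We now allow views that are not finite, and complete the characterization.

**Restatement of Theorem 1** *Let $\mathcal H$ be a nonempty concept class.*

*(i) $\mathcal H$ has finite VC dimension if and only if every family built from $\mathcal H$ with a finite view, over any outcome space, is learnable.*

*(ii) The following are equivalent.*

- *$\mathcal H$ has finite Littlestone dimension.*
- *Every family built from $\mathcal H$, with any view and any countable outcome space, is learnable by randomized models.*
- *Every one-draw family built from $\mathcal H$, over any countable outcome space, is learnable.*

The forward direction of (i) is Theorem 13. For the converse, let $\mathcal X$ contain arbitrarily large shattered sets, and take $\mathcal Y=\{0,1\}$ and $A_h(x,y)=\mathbf 1[h(x)=y]$. Then $\bar d=\infty$, so Theorem 12 applies. For binary outcomes the mean determines the model, so this also rules out Existential OI for the mean.

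Part (ii) follows from Proposition 15 and Theorem 16.

### 6.1. Finite Littlestone Dimension Suffices

**Proposition 15** *Let $\mathcal Y$ be countable, and let $\mathcal A$ be built from a class of Littlestone dimension at most $\ell$, with $\ell\ge1$ and any view. For $\varepsilon\in(0,1/2)$, there is an $n=O(\ell\log(1/\varepsilon)/\varepsilon^2)$ such that $2n$ samples suffice to learn a randomized model with error $\varepsilon$. The model can be made deterministic if $\max_x\mathcal D^*(x)\le1/n$. For the one-draw view, $O(n^2)$ samples give a deterministic model for every Nature.*

**Proof** We process $n$ examples in random order. In round $t$ we issue a prediction $p_t$ for $x_t$ and read $y_t$. We then draw $\nu_t\sim\rho(x_t,p_t)$ and $\tilde y_t\sim p_t$ independently. A function $h:\Omega\to\{0,1\}$ gains
$$A_h(x_t,y_t;\nu_t)-A_h(x_t,\tilde y_t;\nu_t).$$
This gain involves $h$ at no more than two points of $\Omega$, and its conditional mean is $f_{A_h}(x_t,y_t,p_t)$.

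*The experts.* The Standard Optimal Algorithm (Littlestone, 1988) maintains a function on $\Omega$. If it is corrected only on mistakes, using the labels of some $h\in\mathcal H$, it receives at most $\ell$ corrections.

An expert is specified by a sign and by at most $\ell$ marked positions among the $2n$ evaluations. In each round it uses its current function, with the gain multiplied by its sign. After the round, it treats a marked evaluation as a mistake and corrects it. If its corrections become inconsistent with $\mathcal H$, it uses the zero function. There are at most $2(2en/\ell)^\ell$ experts.

Given $h\in\mathcal H$ and a run, mark one mistake in each round that contains a mistake. This yields, for each sign, an expert whose gain equals the signed gain of $h$ in all but $\ell$ rounds.

*The predictions.* Run Hedge on the experts. Its mixture in round $t$ defines a residual $f_t$ with $\mathbf E_{y\sim p}f_t(x_t,y,p)=0$ for every $p$. Enumerate $\mathcal Y$, and let $\mathcal Y_t$ be the shortest nonempty initial segment containing $y_1,\dots,y_{t-1}$. By Fact 4 we can draw $p_t$ so that $\mathbf Ef_t(x_t,y,p_t)\le1/n$ for all $y\in\mathcal Y_t$.

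The order is random, so $\Pr[y_t\notin\mathcal Y_t]\le1/t$. Hedge's expected total gain is therefore at most $2+\ln n$. By Fact 5, for every $W$ and $h$,
$$n\,|\lambda_W[f_{A_h}]|\le2+\ln n+2\ell+O\Big(\sqrt{n\ell\log(2en/\ell)}\Big).$$
The residuals are $O(\ell)$-concentrated, so Lemmas 9 and 11 give the first two claims.

*The one-draw view.* Repeat Step 5 of Theorem 13. Only the analysis of a frequent individual $x$ changes. Its prediction is uniform on $n$ outcomes $z_1,\dots,z_n$, and the view is $z_j$ for a uniform $j$. Given $z_j$, the other outcomes are i.i.d., and the class $\{y\mapsto A(x,y;z_j)\}$ has VC dimension at most $\ell$. The expected error at $x$ is thus $O(\sqrt{\ell/n}+1/n)$. ■

### 6.2. Finite Littlestone Dimension Is Necessary

**Theorem 16** *For every class $\mathcal H$ there is a one-draw family $\mathcal A$ built from $\mathcal H$, over a countable outcome space, with the following property. If the Littlestone dimension of $\mathcal H$ is at least $12\cdot10^m$, then every learner with $m$ samples has*
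$$\mathbf E\sup_{A\in\mathcal A}|\mathcal M[f_A]|\ge1/4$$
*for some Nature. This holds for randomized models, even when the distribution of individuals is known.*

**Proof** For each finite $\ell\ge1$ up to the Littlestone dimension, fix a tree $(\omega_\sigma,h_\theta)$ of depth $\ell$. An individual is a string $x\in[10]^\ell$, for any such $\ell$. An outcome is a pair $(c,u)\in[10]\times\{0,1\}^*$, where $u$ is truncated or padded to the length of $x$. The outcome *shows* the bit $u_i$ at position $i$ if $x_i\ne c$.

**The distinguishers.** Given $x$, an outcome $y=(c,u)$, and a draw $z=(c',u')$, the map $R$ acts as follows.

1. If $c=c'$, return $\bot$. Otherwise every position is shown by $y$ or by $z$.
2. Find the first position $j$ at which $y$ and $z$ both show a bit and the bits differ. If there is none, return $\bot$.
3. For $i<j$, let $\sigma_i$ be the bit shown at $i$. This is well defined by the choice of $j$. Return $(\omega_\sigma,u_j)$.

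Exchanging $y$ and $z$ leaves $j$ and $\sigma$ unchanged and flips the returned bit. So each $A_h$ accepts at most one of the two orders. Under any model, the tested outcome and the draw are exchangeable. Hence **every distinguisher accepts modeled outcomes with probability at most $1/2$.**

**Nature.** Let $\ell=12\cdot10^m$, and choose $\theta\in\{0,1\}^\ell$ uniformly. Nature $\mathcal D_\theta$ draws $x\in[10]^\ell$ and $c\in[10]$ uniformly and independently. It sets $u_i=\theta_i$ where $x_i\ne c$, and $u_i=0$ elsewhere.

Call the draw $z=(c',u')$ *wrong* if it shows a bit that differs from the corresponding bit of $\theta$. Suppose $z$ is wrong, and let $k$ be the first such position. Nature's $c$ is independent of $(x,z,\theta)$, so with probability at least $8/10$ it lies outside $\{c',x_k\}$.

In that case both outcomes show position $k$, and every bit that either shows before $k$ agrees with $\theta$. So $R$ returns $(\omega_{\theta_1\cdots\theta_{k-1}},\theta_k)$, and $A_{h_\theta}$ accepts. Thus **$A_{h_\theta}$ accepts Nature's outcome with probability at least $\frac45\Pr[z\text{ is wrong}]$.**

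**The draw is usually wrong.** Call a position *hidden* if none of the $m$ training outcomes shows it. Positions are hidden independently, each with probability $10^{-m}$. For the test individual $x$ and each $a\in[10]$, let $N_a$ count the hidden positions with $x_i\ne a$. Then $N_a$ is binomial with parameters $\ell$ and $0.9\cdot10^{-m}$.

Condition on the training data, the learner's coins, $x$ and $z$. The hidden bits of $\theta$ remain independent and uniform, so $z$ avoids being wrong with probability at most $2^{-N_{c'}}$. Therefore
$$\Pr[z\text{ is not wrong}]\le\sum_{a=1}^{10}\mathbf E\,2^{-N_a}=10\,(1-0.45\cdot10^{-m})^{\ell}\le10e^{-5.4}<\frac1{16}.$$

Averaged over $\theta$, the expected advantage of $A_{h_\theta}$ is at least
$$\frac45\cdot\frac{15}{16}-\frac12=\frac14 .$$
Some $\theta$ attains this bound. ■

**Auditing without learning.** Take $\mathcal H$ to be thresholds on the line. Theorem 16 gives a single family of VC dimension at most one that defeats every learner at every sample size. Yet $O(1/\varepsilon^2)$ fresh examples estimate all of its advantages against any fixed model. Encoding outcomes as integers gives the same conclusion for $\mathcal Y=\mathbb R$.

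**The view cannot be free.** For a fixed $\ell$, we may take $\mathcal Y=[10]\times\{0,1\}^\ell$, so that one draw is an $(\ell+4)$-bit view. At VC dimension one and constant error, the bound in Theorem 13 must therefore grow at least as $\log b$, even though it need not grow with $\mathcal Y$ when $b$ is fixed.
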